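# Tight Convergence of Practical Muon with Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) give an ill-conditioned quadratic on which, under exact line search, Muon's practical Newton–Schulz (NS) polynomial outperforms the standard one. They trace the gain to the slope $A$ of the NS map at zero, about $485$ against $23$. We determine how far this advantage extends.

On $\frac12\operatorname{tr}(W^\top QW)$, for every $Q\succ0$ and every NS depth, the worst-case rate is governed, up to absolute constants, by the **sum of the $\lceil A\rceil$ largest eigenvalues of $Q$ divided by the smallest**. For generic spectra with many eigenvalues near the top, an open set of initializations makes practical Muon asymptotically at least $693$ times slower than gradient descent and $29$ times slower than standard NS. The constant $693$ cannot be raised to $697$ relative to the worst case of gradient descent.

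On the example of Wang et al. itself, gradient descent halves the loss at every step. Muon of any fixed depth stalls there for $\Omega(\kappa)$ iterations, where $\kappa$ is the condition number.

## 1 Introduction

Muon (Jordan et al., 2024) moves along an approximately orthogonalized direction computed by a few NS steps. Its practical polynomial was tuned to enlarge small singular values quickly.

Wang et al. (2026) prove an $\mathcal O(T^{-1/4})$ nonconvex rate for both the practical and the standard polynomial. That rate does not favor the practical one, so their Proposition 2 compares the two on a quadratic with exact line search. It treats the first step for a family of instances and the whole trajectory for one instance. Their Table 2 simulates fifteen instances, and practical NS wins on all of them.

For gradient descent, exact line search is well understood. The loss contracts at every step by at least the factor $\varrho(\kappa)$, where
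$$\varrho(k)=\Big(\frac{k-1}{k+1}\Big)^2,$$
and a zigzag between two eigenvectors attains this factor (Kantorovich, 1948; Akaike, 1959). We say that a trajectory has *effective condition number* $k$ if its one-step loss ratio tends to $\varrho(k)$. We know of no matching upper and lower bounds of this kind for finitely many NS steps. We therefore ask:

*Q1) Which condition number governs Muon with finite NS and exact line search?*

*Q2) How large is the advantage of practical NS, and does it extend beyond the known example?*

**Table 1.** Results for exact line search on quadratics.

| Reference | Direction | Instances | Result |
|---|---|---|---|
| Kantorovich; Akaike | Gradient | every $Q$ | $\kappa$, tight |
| Wang et al. (2026) | Five NS steps | one family | first step; full trajectory at $\kappa=100$ |
| **Theorem 1** | NS of any depth | every $Q$ | $\sum_{i\le\lceil A\rceil}\lambda_i/\lambda_{\min}$, tight up to constants |
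| **Theorem 2** | Five practical steps | clustered top spectrum | between $693\kappa$ and $697\kappa$ |
| **Theorem 2** | Five standard steps | clustered top spectrum | between $22.6\kappa$ and $23.2\kappa$ |

**Contributions.**

- We prove matching bounds for every spectrum and every depth. The lower bound comes from an exactly self-similar orbit that keeps many sharp directions oscillating at once. This answers Q1.
- We show that these orbits attract open sets of matrices for large classes of spectra, and that practical NS is then about thirty times slower than standard NS. We also compute the limiting loss curve on the example of Wang et al. with one sharp direction. The factor gained there is exactly the factor lost when the Hessian is inverted. This answers Q2.

**Outline.** Section 2 fixes the setting and Section 3 constructs the slow orbits. Sections 4 and 5 state and prove the main theorems. Section 6 treats the example of Wang et al., and Section 7 concludes. The appendices contain further related work and the remaining proofs.

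## 2 Preliminaries

We minimize
$$f(W)=\tfrac12\operatorname{tr}(W^\top QW),\qquad W\in\mathbb R^{r\times r},\quad r\ge2,$$
where $Q$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$, and $\kappa=\lambda_1/\lambda_r$. The algorithm commutes with orthogonal changes of basis, so we take $Q=\operatorname{diag}(\lambda_i)$.

### 2.1 Muon with exact line search

We use the setting of Proposition 2 of Wang et al.: exact gradients, and no momentum, weight decay or normalization floor.

> **Algorithm 1.** Given a polynomial $p$ and a depth $J\ge1$, repeat for $t=0,1,\dots$
> 1. Set $G_t=\nabla f(W_t)$ and stop if $G_t=0$.
> 2. Start from $X=G_t/\|G_t\|_F$ and apply $X\leftarrow p(XX^\top)X$ a total of $J$ times. Call the result $D_t$.
> 3. Set $W_{t+1}=W_t-\eta_tD_t$, where $\eta_t$ minimizes $f(W_t-\eta D_t)$.

**Definition 1 (NS maps).** Let $p(x)=a+bx+cx^2$. *Practical* NS has $(a,b,c)=(3.4445,-4.7750,2.0315)$, and *standard* NS has $(a,b,c)=(15/8,-5/4,3/8)$. Let $q$ be the $J$-fold composition of $q_1(s)=sp(s^2)$, and set
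$$\chi(s)=\frac{q(s)}s=\pi(s^2),\qquad A=\chi(0)=a^J,\qquad \alpha(s)=\frac{sq'(s)}{q(s)},\qquad K_0=\frac{A}{\min_{[0,1]}\chi}.$$
Here $\pi$ is a polynomial. For $J=5$, the practical and standard values of $A$ are $484.876\ldots$ and $23.174\ldots$.

**Lemma 1 (Properties of the NS maps).** *Let $s\in(0,1]$.*

*(i) For both polynomials and every depth, $\pi'(0)<0$, $\;0.68\le\chi(s)<A$, $\;q(s)\le1.2024$, and*
$$\frac1{\chi(s)}\le\frac2A+5\,s\,q(s).\tag{1}$$

*(ii) For standard NS, $s\le q(s)\le1$ and $0\le\alpha(s)<1$, with $\alpha(s)>0$ for $s<1$.*

*(iii) For practical NS with $J=5$, we have $-32\le q'<0$ on $[0.96,1]$. Moreover, $\chi>0.71$ on $[0,0.96]$ and $0.6964<\chi<0.6988$ on $[0.9987,1]$.*

The proof is in Appendix B. For $J=5$ the lemma gives $K_0<697$ for practical NS and $K_0<23.2$ for standard NS.

### 2.2 The normalized recursion

Put $\Sigma_t=G_tG_t^\top/\|G_t\|_F^2$ and $P_t=\pi(\Sigma_t)$, so that $D_t=P_tG_t/\|G_t\|_F$. Dropping the index $t$, we have
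$$\langle G,D\rangle=\|G\|_F\operatorname{tr}(P\Sigma),\qquad \langle D,QD\rangle=\operatorname{tr}(QP^2\Sigma),\qquad 2f(W)=\|G\|_F^2\operatorname{tr}(Q^{-1}\Sigma).$$
Mark the next iterate by $+$. Exact line search gives
$$G^+=MG,\qquad M=I-\gamma QP,\qquad \gamma=\frac{\operatorname{tr}(P\Sigma)}{\operatorname{tr}(QP^2\Sigma)},\qquad \Sigma^+=\mathcal F(\Sigma):=\frac{M\Sigma M^\top}{\operatorname{tr}(M\Sigma M^\top)},\tag{2}$$
and
$$\frac{f(W^+)}{f(W)}=1-\frac{\operatorname{tr}(P\Sigma)^2}{\operatorname{tr}(QP^2\Sigma)\operatorname{tr}(Q^{-1}\Sigma)}.\tag{3}$$

**Challenges in proving a lower bound.** One slow step is easy to arrange. However, the preconditioner $P$ is recomputed from each new gradient, and line search makes that gradient orthogonal to the previous direction. A lower bound needs a slow configuration that reproduces itself. For practical NS, $\chi$ is not monotone, so we cannot solve for this configuration by inverting $\chi$.

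## 3 Optimization interpretation

**Main viewpoint.** If $\Sigma=\operatorname{diag}(s_i^2)$, direction $i$ has preconditioned curvature $\lambda_i\chi(s_i)$. As a sharp direction is eliminated, its gain $\chi(s_i)$ rises toward $A$, so the step overshoots and brings the direction back. Many sharp directions can thus settle at one common preconditioned curvature, as in water-filling. Together they limit the step available to the flattest direction.

Write $\chi_i=\chi(s_i)$ and $e_i=s_iq(s_i)=s_i^2\chi_i$.

**Definition 2 (Balanced profile).** A unit vector $s\in[0,1]^r$ is a *balanced profile* with level $\mu$ if
$$\lambda_i\chi_i\le\mu\ \text{ for all } i<r,\ \text{ with equality when } s_i>0,\qquad\text{and}\qquad\sum_{i<r}e_i=e_r.\tag{4}$$
An index $i<r$ is *active* if $s_i>0$, and *inactive* otherwise. We set
$$\nu=\lambda_r\chi_r,\qquad\kappa_*=\mu/\nu,\qquad\rho=\frac{\mu-\nu}{\mu+\nu},\qquad\Sigma_*=\operatorname{diag}(s_i^2).$$

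**Proposition 1 (Self-similar orbits).** *Every $Q$ has a balanced profile. For each such profile, the iterates started at $W_0=Q^{-1}\operatorname{diag}(s)$ satisfy*
$$f(W_t)=\varrho(\kappa_*)^t f(W_0)\qquad\text{for all } t.$$

*Proof.* For $w$ in the probability simplex $\mathcal S\subset\mathbb R^{r-1}$ and $\tau\in[0,1]$, let $s_i^2=\tau w_i$ for $i<r$ and $s_r^2=1-\tau$. By Brouwer's theorem, the continuous map
$$(w,\tau)\mapsto\Big(\operatorname{proj}_{\mathcal S}\big(w+(\lambda_i\chi_i)_{i<r}\big),\ \operatorname{proj}_{[0,1]}\big(\tau+e_r-\textstyle\sum_{i<r}e_i\big)\Big)$$
has a fixed point. There, the optimality condition for the first projection shows that $w$ is supported on the indices maximizing $\lambda_i\chi_i$. Let $\mu$ be this maximum. The quantity $e_r-\sum_{i<r}e_i$ is positive at $\tau=0$ and negative at $\tau=1$. Hence the fixed point has $0<\tau<1$, and this quantity vanishes. This proves (4).

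At $\Sigma_*$ we have $\operatorname{tr}(P\Sigma)=2e_r$ and $\operatorname{tr}(QP^2\Sigma)=(\mu+\nu)e_r$, so $\gamma=2/(\mu+\nu)$. By (2), every active entry of $G$ is multiplied by $1-\gamma\mu=-\rho$, and the last entry by $1-\gamma\nu=\rho$. Thus $f$ is multiplied by $\rho^2=\varrho(\kappa_*)$. If $\rho\neq0$, then $\Sigma^+=\Sigma_*$ and the argument repeats. ∎

For gradient descent ($\chi\equiv1$), this orbit is the classical zigzag, with $\kappa_*=\kappa$. For exact orthogonalization ($q\equiv1$), the choice $s_i\propto\lambda_i$ for $i<r$ gives $\kappa_*=\operatorname{tr}(Q)/\lambda_r-1$. The next section locates finite NS between these two.

## 4 Main results

Define the *Ky Fan condition number*
$$\kappa_A=\frac1{\lambda_r}\sum_{i=1}^{\min\{\lceil A\rceil,\,r\}}\lambda_i .$$

**Theorem 1 (Every spectrum and every depth).** *Consider Algorithm 1 with either polynomial, any $J\ge1$ and any $Q\succ0$.*

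*(i) From every initialization and at every step,*
$$\frac{f(W_{t+1})}{f(W_t)}\le\min\Big\{1-\frac{0.3}{\kappa_A},\ \varrho(K_0\kappa)\Big\}.$$

*(ii) Every balanced profile has $\kappa_*\ge(\kappa_A-1)/28$.*

*Consequently, if $\kappa_A\ge225$ and $\delta\le1/2$, the worst-case number of iterations needed to reach $f(W_t)\le\delta f(W_0)$ is $\Theta(\kappa_A\log(1/\delta))$, with absolute constants.*

**Discussion: the slope at zero.**

- ***Role of $A$.*** The slope counts how many eigenvalues add up in the condition number. As the depth grows, $\kappa_A$ increases to $\operatorname{tr}(Q)/\lambda_r$, whereas gradient descent pays only for $\lambda_1$.
- ***Dependence on the spectrum.*** For $\lambda_i=i^{-u}$, the worst-case slowdown $\kappa_A/\kappa$ has order $\min\{A,r\}^{1-u}$ when $0\le u<1$. It is bounded when $u>1$.

We next show that the slow orbits can attract open sets. Call a balanced profile *attracting* if $\Sigma_*$ is a locally attracting fixed point of $\mathcal F$. Since $W_0\mapsto\Sigma_0$ is continuous, all trajectories from a nonempty open subset of $\mathbb R^{r\times r}$ then have effective condition number $\kappa_*$.

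Call $Q$ *generic* if $\lambda_{r-1}>\lambda_r$ and no balanced profile has an inactive index with $\lambda_iA=\mu$.

**Theorem 2 (Attraction and sharp constants).** *For almost every $(\lambda_1,\dots,\lambda_{r-1})$ and every $\lambda_r<\lambda_{r-1}$, the matrix $Q$ is generic. For generic $Q$ the following hold.*

*(i) Use standard NS of any depth. Let $r\ge3$, fix $\lambda_1,\dots,\lambda_{r-1}$ with $A\lambda_2>\sqrt2\lambda_1$, and fix a balanced profile. This profile is attracting for all sufficiently small $\lambda_r$.*

*(ii) Let $J=5$. There is an absolute constant $n_0$ such that, if $r>n_0$ and $\lambda_{n_0}\ge(1-1/n_0)\lambda_1$, then every balanced profile is attracting and*
$$693\,\kappa<\kappa_*<697\,\kappa\quad\text{(practical NS)},\qquad 22.6\,\kappa<\kappa_*<23.2\,\kappa\quad\text{(standard NS)}.$$

**Discussion: practical and standard NS.**

- ***Reversal of the advantage.*** The function $k\log\frac{k+1}{k-1}$ is decreasing. So on the open set in (ii), as $\delta\to0$, practical NS needs at least $29$ times as many iterations as standard NS needs from *any* initialization. The corresponding factor over gradient descent is at least $693$.
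- ***Which Hessians are covered.*** Part (ii) does not require a large $\kappa$. For nonsingular Wishart matrices of fixed aspect ratio, its hypotheses hold with probability tending to one as $r\to\infty$. Their eigenvalues have a joint density, and the top $n_0$ of them converge to the Marchenko–Pastur edge. We have not computed $n_0$.

**Corollary 1 (Strongly convex functions).** *Fix $\kappa>1$. Over all dimensions and all smooth strongly convex functions with condition number $\kappa$, the worst asymptotic contraction of the objective gap under Algorithm 1 with five practical NS steps is $\varrho(k)$ for some $k\in(693\kappa,697\kappa)$.*

*Proof.* The lower bound is Theorem 2(ii). For the upper bound, de Klerk et al. (2017) prove the one-step factor $\varrho\big(\kappa\frac{1+\epsilon}{1-\epsilon}\big)$ for exact line search along any direction within relative error $\epsilon<1$ of the gradient. Since $(A/K_0)I\preceq P\preceq AI$, a multiple of $PG$ has relative error at most $\epsilon=(K_0-1)/(K_0+1)$. This gives the factor $\varrho(K_0\kappa)$. ∎

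The constant $K_0$ is the ratio $C_1/C_2$ of the preconditioner bounds in Wang et al. Its full cost, to within half a percent, can therefore be paid at every iteration.

## 5 Convergence analysis

### 5.1 Key insight

Let $s_i^2$ be the eigenvalues of $\Sigma$, and consider the alignment $S=\operatorname{tr}(P\Sigma)=\sum_ie_i$. A singular value with $q(s_i)$ of order one contributes at least order $1/A$ to $S$. When $S$ is of order one, only $\mathcal O(A)$ directions can therefore add their full curvature to the step. Conversely, (1) shows that lowering a gain $\chi_i$ well below $A$ uses up alignment, and a balanced profile has only a constant amount available.

*Proof of Theorem 1.* (i) By Lemma 1, $S\ge0.68$, $P^2\Sigma\preceq1.2024^2I$ and $\operatorname{tr}(P^2\Sigma)\le AS$. Let $\omega=\max\{1.2024^2,S\}$. The diagonal entries of $P^2\Sigma/\omega$ lie in $[0,1]$ and sum to at most $A$. Hence
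$$\operatorname{tr}(QP^2\Sigma)\le\omega\lambda_r\kappa_A .$$
Also $\operatorname{tr}(Q^{-1}\Sigma)\le1/\lambda_r$ and $S^2/\omega\ge(0.68/1.2024)^2>0.3$. Substituting in (3) gives the first bound.

For the second bound, the step is a gradient step with exact line search in the variable $P^{-1/2}W$. The Hessian in that variable is $P^{1/2}QP^{1/2}$, whose condition number is at most $K_0\kappa$. Kantorovich's bound applies.

(ii) Let $k=\min\{\lceil A\rceil,r-1\}\le2A$. Inequality (1) also holds at $s=0$, so (4) gives
$$(\kappa_A-1)\lambda_r\le\sum_{i\le k}\lambda_i\le\mu\sum_{i\le k}\frac1{\chi_i}\le\mu\Big(\frac{2k}A+5e_r\Big)\le10.02\,\mu .$$
Moreover,
$$1.2024\,s_r\ge e_r=\sum_{i<r}s_i^2\chi_i\ge0.68(1-s_r^2).$$
This forces $s_r>0.44$, and so $\chi_r<2.74$. Therefore $\kappa_*=\mu/(\lambda_r\chi_r)\ge(\kappa_A-1)/28$.

The iteration count follows from (i), Proposition 1 and $\varrho(\kappa_*)\ge1-4/\kappa_*$. ∎

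### 5.2 Stability proof

Let $\pi_{ij}$ be the divided difference of $\pi$ at $s_i^2$ and $s_j^2$. For active $i,j$, define
$$\alpha_{ij}=1+\pi_{ij}\frac{e_i+e_j}{\chi_i\chi_j}
=\begin{cases}\dfrac{q(s_i)/q(s_j)-q(s_j)/q(s_i)}{s_i/s_j-s_j/s_i},&s_i\ne s_j,\\[2mm]\alpha(s_i),&s_i=s_j.\end{cases}\tag{5}$$

**Lemma 2 (Stability criterion).** *Let $Q$ be generic. A balanced profile with at least two active indices is attracting if, for all active $i,j$, including $i=j$,*

- *(S1) $s_i<s_r$ and $\chi_i>\chi_r$;*
- *(S2) $1/\kappa_*<\alpha_{ij}<1$;*
- *(S3) $|q'(s_i)+q'(s_r)|<\chi_i+\chi_r$.*

*Proof.* By (S1), $\mu>\nu$ and $0<\rho<1$. The map $\mathcal F$ is thus smooth near $\Sigma_*$ on the symmetric matrices of trace one. We show that all eigenvalues of its derivative have modulus below one.

Put $m_i=1-\gamma\lambda_i\chi_i$. Then $m_i=-\rho$ for active $i$, and $m_r=\rho$. For inactive $i$ and any $j$, genericity and (S1) give $\nu<\lambda_i\chi_j<\mu$. Equivalently,
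$$|1-\gamma\lambda_i\chi_j|<\rho.\tag{6}$$
In particular, $|m_i|<\rho$ for inactive $i$.

**Step 1. Off-diagonal perturbations.** Perturb the entries $(i,j)$ and $(j,i)$ of $\Sigma_*$ equally, where $i\neq j$. To first order, $P$ changes by $\pi_{ij}$ times this perturbation, and no trace in (2) changes. The perturbation is therefore an eigenvector, with eigenvalue
$$\theta_{ij}=\rho^{-2}\big[m_im_j-\gamma\pi_{ij}(\lambda_is_j^2m_j+\lambda_js_i^2m_i)\big].$$

If both indices are active, then $\gamma\lambda_i=(1+\rho)/\chi_i$, and likewise for $j$. Hence
$$\theta_{ij}=1-\frac{2\kappa_*}{\kappa_*-1}(1-\alpha_{ij}),\tag{7}$$
which lies in $(-1,1)$ by (S2).

If $i$ is active and $j=r$, then $\theta_{ir}=2Y-1$, where
$$Y=\frac{(\chi_i-\chi_r)(\lambda_is_r^2-\lambda_rs_i^2)}{(s_r^2-s_i^2)(\mu-\nu)},\qquad 1-Y=\frac{(\lambda_i-\lambda_r)(e_r-e_i)}{(s_r^2-s_i^2)(\mu-\nu)}.$$
There are at least two active indices, so $e_i<e_r$. With (S1), both fractions are positive, and $|\theta_{ir}|<1$.

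If $i$ is inactive, then $\pi_{ij}s_j^2=\chi_j-A$. Thus $\theta_{ij}=\rho^{-2}m_j(1-\gamma\lambda_i\chi_j)$, and $|\theta_{ij}|<1$ by (6).

**Step 2. Diagonal perturbations.** Diagonal matrices stay diagonal. To first order, an inactive diagonal entry is multiplied by $m_i^2/\rho^2<1$, independently of the other entries. By block triangularity, it remains to treat perturbations supported on the active indices and $r$. Sums below run over active indices.

Let $v_i$ be the perturbation of $\log s_i$. For active $i$, the new value $s_i^+$ is $s_i(\gamma\lambda_i\chi(s_i)-1)$ divided by a common normalizer. Differentiating gives
$$v_i^+=\theta_{ii}v_i+u,$$
where $\theta_{ii}\in(-1,1)$ is given by (7). The term $u$ collects the changes of $\gamma$ and of the normalizer, and does not depend on $i$.

Exact line search gives $\langle G^+,D\rangle=0$, that is, $\sum_is_i^+q(s_i)=s_r^+q(s_r)$. Normalization gives $s_r^2v_r=-\sum_is_i^2v_i$, and the same for $v^+$. Differentiate the first identity and eliminate $v_r$ and $v_r^+$. This yields
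$$\sum_is_i^2(\chi_i+\chi_r)(v_i^++\beta_iv_i)=0,\qquad\beta_i=\frac{q'(s_i)+q'(s_r)}{\chi_i+\chi_r},$$
and $|\beta_i|<1$ by (S3).

Suppose that $v^+=\zeta v$ with $v\ne0$ and $|\zeta|\ge1$. Then $v_i=u/(\zeta-\theta_{ii})$ with $u\ne0$, so
$$\sum_is_i^2(\chi_i+\chi_r)\frac{\zeta+\beta_i}{\zeta-\theta_{ii}}=0.\tag{8}$$
The real part of the $i$-th fraction has the sign of
$$|\zeta|^2+(\beta_i-\theta_{ii})\operatorname{Re}\zeta-\beta_i\theta_{ii}.$$
For fixed $|\zeta|$ this is affine in $\operatorname{Re}\zeta$. At $\operatorname{Re}\zeta=\pm|\zeta|$ it equals $(|\zeta|\pm\beta_i)(|\zeta|\mp\theta_{ii})>0$. Every term of (8) therefore has positive real part, a contradiction. ∎

*Proof of Theorem 2.*

**Step 1. Genericity.** Fix an active set $\mathcal I$ and an inactive index $j$ with $\lambda_jA=\mu$. The numbers $x_i=s_i^2$, $i\in\mathcal I$, satisfy
$$\sum_{i\in\mathcal I}x_i\pi(x_i)=x_r\pi(x_r),\qquad x_r=1-\sum_{i\in\mathcal I}x_i.$$
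This polynomial equation fails when all $x_i$, $i\in\mathcal I$, vanish, so its solution set has dimension at most $|\mathcal I|-1$. A solution and $\mu$ together determine the $|\mathcal I|+1$ eigenvalues $\lambda_i=\mu/\pi(x_i)$ and $\lambda_j=\mu/A$. These eigenvalues thus lie in a semialgebraic set of dimension at most $|\mathcal I|$, which is null. There are finitely many choices of $\mathcal I$ and $j$.

**Step 2. Proof of (i).** By Lemma 1(ii), $q$ is strictly increasing and $\chi$ is strictly decreasing. If only one index $i$ were active, (4) would give $s_i=s_r=1/\sqrt2$ and $\mu\le\sqrt2\lambda_1$. But index $1$ or $2$ would be inactive, so $\mu\ge A\lambda_2$. This contradicts the hypothesis.

Hence at least two indices are active, so $e_i<e_r$ and (S1) holds. Condition (S3) follows from $0\le q'<\chi$. The two expressions in (5) give $0<\alpha_{ij}<1$. Finally, (4) does not involve $\lambda_r$, and $\kappa_*\to\infty$ as $\lambda_r\to0$. So (S2) holds for small $\lambda_r$.

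**Step 3. Proof of (ii).** Suppose that $r>n$ and $\lambda_n\ge(1-1/n)\lambda_1$. Below, $o(1)$ refers to $n\to\infty$, uniformly in $Q$ and in the profile.

Some $i\le n$ has $s_i\le n^{-1/2}$, so (4) gives $\mu\ge(1-o(1))A\lambda_1$. Every active index then has $\chi_i=\mu/\lambda_i\ge(1-o(1))A$. Since $\chi<A$ on $(0,1]$, this forces $s_i=o(1)$. The balance equation becomes
$$e_r=(1-o(1))\,A\,(1-s_r^2).$$

- For practical NS, $e_r\le1.2024$ gives $s_r>0.9987$ for large $n$. Lemma 1(iii) then gives $A/\chi_r>693.8$.
- For standard NS, $e_r\le1$ gives $s_r>0.978$ for large $n$. Then $A/\chi_r\ge As_r>22.66$.

Since $\kappa_*=(1-o(1))\kappa A/\chi_r$, the stated lower bounds follow. The upper bounds follow from $\kappa_*\le K_0\kappa$.

It remains to check Lemma 2 for large $n$. Active indices have $e_i=o(1)$ while $e_r$ is bounded below, so at least two are active. Condition (S1) holds because $s_i\to0$ and $\chi_i\to A$. By (5) and $\pi'(0)<0$, $\alpha_{ij}$ tends to $1$ from below, which gives (S2). For standard NS, (S3) holds as in Step 2. For practical NS, it follows from $0<q'(s_i)<\chi_i$, $\;-32\le q'(s_r)<0$ and $\chi_i>32$. ∎

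## 6 Limits of the advantage of practical NS

The example of Wang et al. is
$$Q=\operatorname{diag}(\kappa I_h,I_{h\kappa}),\qquad W_0=I,\qquad h,\kappa\in\mathbb N.\tag{9}$$
For $h=1$ and $\kappa=100$, they prove that every practical step multiplies the loss by at most $6.4514\times10^{-5}$. The following result, proved in Appendix B, shows what remains of this as $\kappa$ grows.

**Proposition 2 (The ill-conditioned example).** *Consider (9) with exact line search.*

***(i) Finite NS stalls.*** *Exact orthogonalization reaches the minimizer in one step, and gradient descent satisfies $f(W_t)\le2^{-t}f(W_0)$. In contrast, for either polynomial and fixed $h,J\ge1$, there are $c_1,c_2>0$ such that Algorithm 1 satisfies*
$$f(W_t)\ge c_1e^{-c_2t/\kappa}f(W_0)\qquad\text{for all } t \text{ and all large } \kappa .$$

***(ii) Limiting loss curve.*** *Let $h=1$ and $J=5$. For every $u>0$,*
$$\lim_{\kappa\to\infty}\frac{f(W_{\lfloor u\kappa\rfloor})}{f(W_0)}=c_*e^{-4Ku},\qquad c_*=\frac12\prod_{k\ge1}\big(1+K_0^{-2k}\big)^{-2}\in(0.498,0.5).$$
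*Here $K\in(693,697)$ for practical NS and $K\in(22.6,23.2)$ for standard NS.*

***(iii) Inverting the Hessian inverts the gain.*** *Let $h=1$, $J=5$ and $\kappa$ be large. There are numbers $K_\kappa\to K$ such that the trajectory on (9) has effective condition number $\kappa/K_\kappa$. With $Q^{-1}$ in place of $Q$, the effective condition number is $\kappa K_\kappa$ for all $W_0$ in an open set containing every orthogonal matrix.*

Gradient descent thus reaches the accuracy $10^{-6}$ used in Table 2(b) of Wang et al. within $20$ iterations, for every $h$ and $\kappa$. For $h=1$, practical Muon stays above $49\%$ of its initial loss for $\Omega(\kappa)$ iterations. Finite NS lies between gradient descent and exact orthogonalization, yet here it is slower than both by an unbounded factor.

Part (ii) also determines the limit of the first row of that table. The ratio of practical to standard iteration counts converges to a number in $(0.032,0.034)$. Their simulation gives $0.0280$ at $\kappa=10^6$.

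## 7 Conclusion

Under exact line search, the slope of the NS map at zero determines how many top eigenvalues enter Muon's condition number. The large slope of the practical polynomial gains a factor of about thirty over the standard polynomial on the known example with one sharp direction. It loses the same factor on open sets of initializations for a broad class of Hessians.

These results do not cover momentum or other stepsize rules, and they leave the stochastic guarantee of Wang et al. intact. Theorem 2 is local. A description of almost every trajectory for a general spectrum, as Akaike gave for gradient descent, remains open.

## Appendix A. Additional related work

**Exact line search.** Studying the normalized gradient as a dynamical system goes back to Akaike (1959) and Forsythe (1968). For gradient descent, only two eigenvalues survive in the limit, whereas a balanced profile can keep arbitrarily many. De Klerk et al. (2017) give a tight rate when the error in the direction is adversarial. The bound $\varrho(K_0\kappa)$ is a direct consequence of such results and the preconditioner bounds of Wang et al. What we add to it is that the fixed NS map nearly attains it, on open sets.

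**Muon on quadratics.** Davis and Drusvyatskiy (2025) compare the one-step decrease of spectral and Euclidean updates. The trace bound for exact orthogonalization follows from that type of descent estimate. Gonon et al. (2026) study the dynamics of Muon on simple quadratics. Shulgin et al. (2026) study the polar update and the role of NS, and characterize one-step convergence under exact line search. Jawanpuria et al. (2026) treat constant stepsizes. Ma et al. (2026) obtain condition-number-free rates on structured problems, using exact orthogonalization and geometrically decaying stepsizes.

## Appendix B. Complete proofs

### B.1 Proof of Lemma 1

**Standard NS.** We have $q_1'(s)=\frac{15}8(1-s^2)^2$ and $q_1(1)=1$, and $p$ decreases strictly from $a$ to $1$ on $[0,1]$. So $s\le q_1(s)\le1$. The quantity $sq_1'(s)/q_1(s)$ lies in $[0,1)$ and is positive for $s<1$. It multiplies under composition, which proves (ii).

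**Range of practical NS.** We use the following facts from Appendix B of Wang et al. The positive critical points of $q_1$ are $0.5545\ldots$ and $1.0501\ldots$, with values $\bar q=1.2023\ldots$ and $\underline q=0.6818\ldots$. The intervals $[0,\bar q]$ and $[\underline q,\bar q]$ are invariant, and $q_1(s)\ge s$ on $[0,\underline q]$. Hence, at every depth,
$$\min\{s,\underline q\}\le q(s)\le\bar q\qquad\text{for } s\in[0,1].\tag{10}$$

**Proof of (i).** The bounds $\chi\ge0.68$ and $q\le1.2024$ follow from (ii) and (10). Let $q_j$ be the $j$-fold composition of $q_1$. Then $\chi(s)=\prod_{j=0}^{J-1}p(q_j(s)^2)$, and every factor lies in $(0,a)$. This gives $\chi<A$ and $\pi'(0)=a^{J-1}b\sum_{j=0}^{J-1}a^{2j}<0$.

For (1), note that
$$\frac1{q_1(s)}-\frac1{as}\le\frac{|b|\,s}{a\,p(s^2)}.$$
For standard NS the right side is at most $2/3$ on $(0,1]$. For practical NS it is at most $0.31$ on $(0,1/2]$, while on $[1/2,\bar q]$ the left side is at most $1/\underline q<1.47$. Iterating and summing a geometric series of ratio $1/a$ gives, in both cases,
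$$\frac1{q(s)}\le\frac1{As}+2.2.$$
By the AM–GM inequality,
$$\frac s{q(s)}\le\frac1A+2.2\,s\le\frac1A+\frac s{2q(s)}+2.42\,s\,q(s),$$
and (1) follows.

**Proof of (iii).** We propagate intervals as Wang et al. do, starting from a longer one. Evaluation at the endpoints shows that $q_1$ maps each of
$$[0.96,1],\quad[0.701,0.7386],\quad[1.066,1.114],\quad[0.684,0.722],\quad[1.088,1.133]$$
into the next. On these intervals $q_1'$ has signs $-,-,+,-,+$ and modulus at most $2$. Hence $-32\le q'<0$ on $[0.96,1]$, and $\chi$ decreases strictly there.

By (10), $\chi\ge\underline q/0.96>0.71$ on $[0,0.96]$. Finally, $q(1)=0.69643\ldots$, and the five iterates of $0.9987$, rounded to five decimals, are
$$0.70195,\quad1.11253,\quad0.71930,\quad1.09173,\quad0.69781 .$$
Thus $\chi(0.9987)<0.6988$. ∎

### B.2 Proof of Proposition 2

**Step 1. Reduction to one variable.** This step rescales and extends the two-block recursion of Wang et al. Let $Q=\operatorname{diag}(\lambda I_h,I_N)$ with any $\lambda>0$. The plane of matrices $\operatorname{diag}(xI_h,yI_N)$ is invariant. Let $z$ be the Frobenius norm of the first block of the gradient divided by that of the second. The two normalized singular values are
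$$\sigma_1=\frac z{\sqrt{h(1+z^2)}},\qquad\sigma_2=\frac1{\sqrt{N(1+z^2)}}.$$
Define
$$R_N(z)=\frac{\chi(\sigma_2)}{\chi(\sigma_1)}\in[K_0^{-1},K_0],\qquad\Psi_N(z)=\frac{R_N(z)}z .$$
We also allow $N=\infty$, with $\sigma_2=0$.

In suitably signed orthonormal coordinates of the plane, $G\propto(z,1)$ and $D\propto(1,\Psi_N(z))$. Since $G^+\perp D$, equation (3) gives
$$z^+=\Psi_N(z),\qquad\frac{f(W^+)}{f(W)}=\frac{(\lambda-zz^+)^2}{(\lambda+z^2)(\lambda+(z^+)^2)}.\tag{11}$$
The map $\Psi_N$ does not depend on $\lambda$. If $\lambda\notin[K_0^{-1},K_0]$, the algorithm never terminates.

On (9) we have $\lambda=\kappa$, $N=h\kappa$ and $z_0=\sqrt\kappa$. Gradient descent has $R_N\equiv1$, so its loss ratio is $(\kappa-1)^2/(2(\kappa^2+1))<1/2$ at every step. Exact orthogonalization has $D_0=I=W_0$, so $W_1=0$.

**Step 2. An absorbing interval.** Let $B=A/\chi(h^{-1/2})>1$ and fix $\vartheta\in(1/B,1)$. Uniformly in $N$, we have $R_N(z)\to B$ as $z\to\infty$, and $R_N(z)\le1+o(1)$ as $z\to0$. The second iterate satisfies
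$$\frac{\Psi_N^2(z)}z=\frac{R_N(\Psi_N(z))}{R_N(z)}\in[K_0^{-2},K_0^2].$$
So there is $Z\ge1$, independent of $N$, such that $\Psi_N^2(z)\le\vartheta z$ for $z\ge Z$ and $\Psi_N^2(z)\ge z/\vartheta$ for $z\le1/Z$.

Put $Z_1=K_0^2Z$. The interval $E=[1/Z_1,Z_1]$ is invariant under $\Psi_N^2$, every orbit enters it, and $z_{t+2}\le\max\{\vartheta z_t,Z_1\}$. On (9), $z_1\le K_0$, and therefore
$$z_{2k}^2\le\vartheta^{2k}\kappa+Z_1^2,\qquad z_{2k+1}^2\le Z_1^2.\tag{12}$$
By (11),
$$\log\frac{f(W_t)}{f(W_0)}=\sum_{j<t}\Big[2\log\Big(1-\frac{z_jz_{j+1}}\kappa\Big)-\log\Big(1+\frac{z_j^2}\kappa\Big)-\log\Big(1+\frac{z_{j+1}^2}\kappa\Big)\Big].\tag{13}$$
For $\kappa\ge2K_0$, (12) bounds this below by
$$-\frac2{1-\vartheta^2}-\frac{(4K_0+2Z_1^2)\,t}\kappa .$$
This proves (i).

**Step 3. Global convergence for $h=1$ and $J=5$.** First take $N=\infty$. Then $R_\infty(z)=A/\chi(\sigma_1)$ and
$$\frac{d\log\Psi_\infty}{d\log z}=-\frac{\alpha(\sigma_1)+z^2}{1+z^2}.\tag{14}$$
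For standard NS, (14) lies in $(-1,0)$ everywhere. There is thus at most one fixed point and no two-cycle.

For practical NS, let $z\ge\tilde z$ satisfy $\Psi_\infty(z)=\tilde z$ and $\Psi_\infty(\tilde z)=z$. Then $R_\infty(z)=R_\infty(\tilde z)=z\tilde z$. From $z^2\ge R_\infty(z)\ge A\sigma_1/1.2024$ we obtain $z\sqrt{1+z^2}>403$. Hence $z>20$ and $\sigma_1>0.9987$. By Lemma 1(iii), $\chi$ takes the value $\chi(\sigma_1)$ nowhere else on $[0,1]$, so $\tilde z=z$. On $z>20$ we have $-48<\alpha(\sigma_1)<0$, so (14) again lies in $(-1,0)$. Once more there is at most one fixed point and no two-cycle.

Coppel (1955) proved that if a continuous self-map of a compact interval has no two-cycle, then every orbit converges to a fixed point. Apply this on $E\cup\Psi_\infty(E)$. This set is invariant, and it is an interval because $\Psi_\infty(1)\in E$. All orbits therefore converge to a unique fixed point $z_*$, and $|\Psi_\infty'(z_*)|<1$.

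Set $K=z_*^2=A/\chi(\sigma_1)$, with $\sigma_1$ evaluated at $z_*$. For practical NS, Lemma 1(iii) gives $693<K<697$. For standard NS, $A\sigma_1\le K\le A$ and $\sigma_1^2=K/(K+1)$. Hence $K(K+1)\ge A^2$ and $22.6<K<23.2$.

Now pass to finite $N$. The map $\Psi_\infty$ contracts a closed interval around $z_*$ into its interior. By compactness, some fixed iterate of $\Psi_\infty$ maps $E$ into that interior. Both properties persist for large $N$, since $\Psi_N\to\Psi_\infty$ in $C^1$ on compact subsets of $(0,\infty)$. Thus $\Psi_N$ has a globally attracting fixed point $\sqrt{K_N}$, with $K_N\to K$. Convergence from $E$ is geometric, uniformly in large $N$.

**Step 4. Proof of (ii).** Here $N=\kappa$ and $B=K_0$. By Step 2, the orbit enters $E$ within $\mathcal O(\log\kappa)$ iterations. So $z_j^2=K+o(1)$ uniformly for $j\ge t_0:=\lceil\log^2\kappa\rceil$. For $t=\lfloor u\kappa\rfloor$, these indices contribute $-4Ku+o(1)$ to (13).

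For $j<t_0$, the first logarithm and the terms containing odd-indexed $z_j^2$ contribute $\mathcal O(t_0/\kappa)$. For fixed $k$, induction gives $z_{2k}\to\infty$ and $z_{2k+1}\to0$, so
$$\frac{z_{2k+2}}{z_{2k}}=\frac{R_N(z_{2k+1})}{R_N(z_{2k})}\to\frac1{K_0}.$$
Hence $z_{2k}^2/\kappa\to K_0^{-2k}$. The term with $k=0$ occurs once in (13), and each later one occurs twice. By (12) and dominated convergence, these terms contribute $\log c_*+o(1)$. Finally, $K_0>23$ gives $c_*\ge\frac12\exp(-2/(K_0^2-1))>0.498$.

**Step 5. Proof of (iii).** For $\lambda=\kappa$ and for $\lambda=1/\kappa$, Step 3 gives $z_t^2\to K_\kappa$ from $W_0=I$. By (11), the loss ratio tends to $(\lambda-K_\kappa)^2/(\lambda+K_\kappa)^2$. This equals $\varrho(\kappa/K_\kappa)$ in the first case and $\varrho(\kappa K_\kappa)$ in the second.

In the second case, the fixed-point equation reads $\sigma_1^2\chi(\sigma_1)=N\sigma_2^2\chi(\sigma_2)$. So the limit of $\Sigma_t$ is a balanced profile of $Q^{-1}$, after reordering. The top $N$ eigenvalues of $Q^{-1}$ are equal, and $\chi<A$ on $(0,1]$, so no balanced profile has an inactive index. Thus $Q^{-1}$ is generic, and Theorem 2(ii) shows that the limit is attracting.

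Its basin is open, because $\mathcal F$ is continuous wherever the algorithm does not terminate. The basin contains $W_0=I$. Since $\Sigma_0$ depends on $W_0$ only through $W_0W_0^\top$, it contains every orthogonal matrix. ∎
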